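# On the Average-case Communication Overhead for Distributed Data Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, a master node redistributes $N$ data points among $K$ workers after each pass over the data. For workers with no excess storage, Attia and Tandon showed that the most expensive shuffle costs $\frac{K-1}{K}N$ broadcast transmissions. The shuffles used in practice are random, and for a random shuffle their lower and upper bounds can be as far apart as $N/2$ and $N$.

We determine the asymptotically optimal overhead of a uniformly random shuffle, over all codes and all data point sizes, whenever $N\gg K^{3/2}$. It is an explicit fraction of the worst-case overhead, which falls from $2/3$ to $1/2$ as $N/K^2$ grows. We also show that this formula fails for $N\ll K^{3/2}$. For linear codes on real or complex data, with arbitrary splitting of the data points, we find an infinite sequence of further transitions: for every $g\ge3$, the optimal overhead is $(1-\frac1g+o(1))N$ when $K^{g/(g-1)}\ll N\ll K^{(g-1)/(g-2)}$. These results follow from new lower bounds that hold for every shuffle.

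## I. Introduction

Iterative learning algorithms usually visit the data in a fresh random order in each epoch. When the data is spread over many workers, most points must therefore move between epochs. A master node with a broadcast link can reduce this traffic by coding, because the batch that a worker is about to discard serves as side information.

Attia and Tandon [1] posed the problem of finding the optimal overhead of a given shuffle when each worker stores only its current batch. They bounded this overhead from both sides and showed that the bounds meet for the worst shuffle, in which whole batches move around a cycle. That shuffle does not mix the batches at all. For a uniformly random shuffle with $K\ll N\ll K^2$, their scheme sends $(1-o(1))N$ symbols and their lower bound is $(\frac12+o(1))N$. These bounds leave open how much coding can save in the situation that motivates the problem.

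***Main Contributions:***

- We show that, under any code, the points that cannot be paired with a point moving the opposite way cost on average at least $2/3$ of a transmission each.
- We deduce the information theoretically optimal overhead of a random shuffle for all $N\gg K^{3/2}$, and we prove that the exponent $3/2$ is a true threshold.
- We prove that a real linear code never saves more than the fractional number of disjoint *undirected* cycles in the shuffle. This determines the optimal linear overhead of a random shuffle at every scale other than the transition points $N=\Theta(K^{g/(g-1)})$, $g\ge3$.
- We show that Shannon-type inequalities cannot establish the steps $g\ge5$ of this law.

***Related work:*** Coded shuffling was introduced by Lee et al. [2], who gave a scheme for random shuffles that relies on excess storage. The worst-case trade-off under uncoded storage was approximated in [3] and determined by Elmahdy and Mohajer [4], who also found the overhead of each individual shuffle when $N=K$.

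Without excess storage, a shuffle is a unicast-uniprior index coding problem. The cyclic codes that we use are standard there. They are optimal for three users [5] and four users [6]. Mareedu and Krishnan [7], using a theorem of Seymour [8], proved them optimal for Eulerian instances with no minor in the Petersen family. These converses rest on acyclic subgraphs, which cannot give more than $(\frac12+o(1))N$ for a random shuffle with large batches (Remark 2). The counting argument of [9] for random index coding concerns scalar linear codes and independently chosen side information. The recent disproof of the undirected multiple-unicast conjecture [10] shows that, in related problems, the optimality of packing schemes cannot be taken for granted.

Our proofs borrow several tools. Conditioning on the broadcast is the usual link between index coding and guessing games [11]. Differentiating an entropy in an erasure probability comes from EXIT analysis [12]. The change of basis in Section VI is the geometric position of a Brascamp–Lieb datum [13], and scalings of this kind were used for rank bounds in [14], [15]. Claim 1 can be viewed as a subspace version of the average-degree-two case of the irregular Moore bound [16].

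## II. System Model

There are $K\ge2$ workers and $N=sK$ data points $x_1,\dots,x_N$. Worker $k$ holds the batch $A^t_k$ and must obtain the batch $A^{t+1}_k$. At each time, the batches partition the data into $K$ sets of size $s$. The master knows the data and both partitions, and broadcasts a function $X$ of the data. Worker $k$ must recover $A^{t+1}_k$ from $X$ and $A^t_k$.

We consider two settings.

*Arbitrary codes.* As in [1], the points are independent uniform $d$-bit strings, and the overhead of a code is $R=H(X)/d$. Let $R^*$ be the infimum of $R$ over all $d$ and all codes for the given shuffle.

*Real linear codes.* The points lie in $\mathbb R^d$, and $X\in\mathbb R^{Rd}$ is a linear function of all $Nd$ coordinates. Let $R^*_{\rm lin}$ be the infimum of $R$ over all $d$ and all such codes. Complex linear codes are a special case. Differentiable encoders and decoders can do no better, since by the chain rule their derivatives at any one data set form a linear code of the same overhead.

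In a *random shuffle*, $(A^{t+1}_1,\dots,A^{t+1}_K)$ is uniform over all ordered partitions into sets of size $s$. Limits are taken as $N\to\infty$, with $K$ depending arbitrarily on $N$. We write $a\ll b$ for $a=o(b)$. We write $Y\simeq y$ for $\mathbb E|Y-y|=o(N)$. Thus a statement $R^*\simeq y$ gives both the average overhead and the overhead of almost every shuffle.

## III. Properties of Distributed Data Shuffling

**Definition 1 (Pairs and Leftovers).** Following [1], the shuffle matrix is $S_{i,j}=|A^t_i\cap A^{t+1}_j|$ and the leftover matrix is $\Omega_{i,j}=S_{i,j}-\min(S_{i,j},S_{j,i})$. Put
$$P=\sum_{i<j}\min(S_{i,j},S_{j,i}),\qquad L=\sum_{i,j}\Omega_{i,j},\qquad M=2P+L .$$
Then $M$ is the number of points that move.

**Definition 2 (Shuffle Graph).** The graph $G$ has the workers as vertices, and one arc $i\to j$ for each point that moves from $i$ to $j\ne i$. Its arc set is $E$. The arcs leaving and entering $v$ are $\mathrm{out}(v)$ and $\mathrm{in}(v)$. We put $E_v=\mathrm{out}(v)\cup\mathrm{in}(v)$ and $E_U=\bigcup_{v\in U}E_v$.

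An *undirected cycle* is a cycle of $G$ with directions ignored. Two arcs with the same ends form one of length two. We use three parameters:

- $\nu$ is the largest number of arc-disjoint directed cycles.
- $\nu^*_{\rm u}$ is the largest total of nonnegative weights on undirected cycles such that each arc carries weight at most $1$.
- $\Delta_g$ is the least number of arcs whose deletion leaves no undirected cycle shorter than $g$.

**Remark 1 (Cyclic Codes [5]–[7]).** For a directed cycle $e_1,\dots,e_\ell$, the master can send the $\ell-1$ differences $x_{e_i}-x_{e_{i+1}}$. Each worker on the cycle holds one of these points and so recovers all of them. Sending the remaining points uncoded gives
$$R^*,\ R^*_{\rm lin}\ \le\ M-\nu. \tag{1}$$
This scheme does not split any data point.

**Definition 3 (Residual Function).** A residual function of $G$ is a monotone submodular function $h:2^E\to\mathbb R$ such that
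$$h(\emptyset)=0,\qquad h(e)\le1\ \ (e\in E),\qquad h(E_v)=h(\mathrm{out}(v))\ \ \text{for all } v .$$
Write $h(B|F)=h(B\cup F)-h(F)$. By submodularity, for every $F\subseteq E$,
$$h(E_v|F)=h(\mathrm{out}(v)|F). \tag{2}$$

Every code of overhead $R$ gives a residual function with
$$R\ge M-h(E). \tag{3}$$
For an arbitrary code, take $h(B)=H(x_B|X,x_{\rm stay})/d$, where $x_{\rm stay}$ denotes the points that do not move.

For a linear code, set $x_{\rm stay}=0$ and let $C\subseteq(\mathbb R^d)^E$ be the kernel of the encoder. Then
$$\dim C\ge(M-R)d. \tag{4}$$
By decodability, an element of $C$ that vanishes on $\mathrm{out}(v)$ also vanishes on $\mathrm{in}(v)$. We may therefore take $h(B)$ to be $1/d$ times the dimension of the projection of $C$ onto $B$.

## IV. Main Results

The first two theorems hold for every shuffle.

**Theorem 1.** *The optimal overhead satisfies*
$$R^*\ \ge\ \sum_{i<j}\min(S_{i,j},S_{j,i})+\frac23\sum_{i,j}\Omega_{i,j} \tag{5}$$
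*and*
$$R^*\ \ge\ \frac7{10}\,(M-\Delta_4). \tag{6}$$
*Both bounds also hold for $R^*_{\rm lin}$.*

By (1), equality holds in (5) whenever the leftovers split into directed triangles.

**Theorem 2.** *The optimal real linear overhead satisfies $R^*_{\rm lin}\ge M-\nu^*_{\rm u}$. In particular, for every $g\ge2$,*
$$R^*_{\rm lin}\ \ge\ \Big(1-\frac1g\Big)(M-\Delta_g). \tag{7}$$

The next two theorems give the overhead of a random shuffle. With $I_0,I_1$ the modified Bessel functions, let
$$\omega(\lambda)=e^{-2\lambda}\big(I_0(2\lambda)+I_1(2\lambda)\big).$$
This function tends to $1$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$.

**Theorem 3.** *If $N\gg K^{3/2}$, the information theoretically optimal overhead of a random shuffle is*
$$R^*\ \simeq\ \left(\frac12+\frac16\,\omega\Big(\frac N{K^2}\Big)\right)\frac{K-1}{K}\,N, \tag{8}$$
*and the same holds for $R^*_{\rm lin}$. If $N\ll K^{3/2}$, then $R^*\ge(0.7-o(1))N$ with probability tending to one, so (8) fails.*

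**Theorem 4.** *Fix $g\ge3$. If $K^{g/(g-1)}\ll N\ll K^{(g-1)/(g-2)}$, then a random shuffle has*
$$R^*_{\rm lin}\ \simeq\ \Big(1-\frac1g\Big)N .$$
*If $N=K^{1+o(1)}$, then $R^*_{\rm lin}\simeq N$.*

Cyclic codes attain all of these optimal values. For $K\to\infty$, the limiting overhead per data point is as follows.

| Regime | Arbitrary codes | Real linear codes |
|---|---|---|
| $N\gg K^2$ | $1/2$ | $1/2$ |
| $N\sim\lambda K^2$ | $1/2+\omega(\lambda)/6$ | $1/2+\omega(\lambda)/6$ |
| $K^{3/2}\ll N\ll K^2$ | $2/3$ | $2/3$ |
| $K^{4/3}\ll N\ll K^{3/2}$ | between $0.7$ and $3/4$ | $3/4$ |
| $K^{g/(g-1)}\ll N\ll K^{(g-1)/(g-2)}$, $g\ge5$ | between $0.7$ and $1-1/g$ | $1-1/g$ |

The last theorem explains why Theorem 4 needs a method beyond the usual entropy inequalities. Note that $7/9<4/5$.

**Theorem 5.** *Let $K\to\infty$ and $N/K\to\infty$, and fix $\varepsilon>0$. For almost every shuffle, the constraints of the model together with all Shannon-type inequalities on $(x_1,\dots,x_N,X)$ are consistent with an overhead of at most $(7/9+\varepsilon)N$.*

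**Remark 2 (Earlier Bounds).** Let $K\ll N\ll K^2$. The scheme of [1] sends at least $P+L-s\simeq N$ symbols. The lower bound of [1] is the largest number of arcs that point forward in some ordering of the workers. By Hoeffding's inequality and a union bound over $4^K$ pairs, with high probability the traffic between every two sets of workers is within $o(N)$ of its mean. Cutting an ordering into many nearly equal blocks then shows that this lower bound is $\simeq N/2$.

## V. Proof of Theorem 1 (Lower bound for arbitrary codes)

Let $h$ be a residual function. By (3), it suffices to bound $h(E)$ from above. We reveal the traffic of a random set of workers and follow the uncertainty that remains.

Let $U$ contain each worker independently with probability $1-\theta$, and abbreviate $U\setminus\{v\}$ to $U-v$. Define the polynomial
$$f(\theta)=\mathbb E\,h(E|E_U).$$
Then $f(0)=0$ and $f(1)=h(E)$. Differentiating with respect to the probability of each worker in turn gives
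$$f'(\theta)=\sum_v\mathbb E\,h(E_v|E_{U-v}),\qquad f'(1)=\sum_v h(\mathrm{out}(v))\le M. \tag{9}$$

### A. The Cost of Leftovers

Put $F_{uv}=E_{U-u-v}$, $\ \mu_{uv}=\mathbb E\,h(E_u\cap E_v|F_{uv})$ and $\mu=\sum_{u<v}\mu_{uv}$. A second differentiation and submodularity give
$$f''=2\sum_{u<v}\mathbb E\big[h(E_u|F_{uv})+h(E_v|F_{uv})-h(E_u\cup E_v|F_{uv})\big]\ \ge\ 2\mu. \tag{10}$$

Let $E_{v\to u}$ be the set of arcs from $v$ to $u$. By (2),
$$h(E_v|E_{U-v})\le\sum_{u\ne v}h(E_{v\to u}|E_{U-v}),$$
and the term of $u$ vanishes when $u\in U$. Hence
$$f'\le\theta\sum_{u<v}\Big(\mathbb E\,h(E_{u\to v}|F_{uv})+\mathbb E\,h(E_{v\to u}|F_{uv})\Big).$$
For each pair, bound the direction with fewer arcs by $\min(S_{u,v},S_{v,u})$ and the other direction by $\mu_{uv}$. This yields
$$f'\le\theta(P+\mu). \tag{11}$$

By (10) and (11), $f'\le\theta P+\theta f''/2$. Integrating over $[0,1]$ gives
$$f(1)\le \frac P2+\frac{f'(1)-f(1)}2 .$$
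With (9), we obtain $3h(E)\le P+M$, that is, $h(E)\le P+L/3$. Now (3) gives (5).

### B. Shuffles Without Short Cycles

Let $F$ be a set of $\Delta_4$ arcs meeting every undirected cycle of length two or three. The function $h(\cdot|F)$ is a residual function of $G-F$, and $h(E)\le\Delta_4+h(E|F)$. Nothing in this section requires the degrees of $G$ to be balanced. It therefore suffices to prove $h(E)\le0.3M$ for a graph with $M$ arcs and no such cycles. In that case $P=0$.

Let $T_v=E_v\cap E_{U-v}$. It contains each arc at $v$ independently with probability $1-\theta$. Define
$$\kappa=\sum_v\mathbb E\,h(E_v|T_v),$$
$$a=\sum_v\sum_{e\in\mathrm{out}(v)}\mathbb E\,h(e|T_v-e),\qquad b=\sum_v\sum_{e\in\mathrm{in}(v)}\mathbb E\,h(e|T_v-e).$$
These functions of $\theta$ satisfy
$$f'\le\kappa,\qquad \kappa'=a+b,\qquad \kappa\le\theta a,\qquad\kappa(1)\le M. \tag{12}$$
The first relation holds because $T_v\subseteq E_{U-v}$. The second follows by differentiation, and the last two follow from (2).

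We next show that
$$f'\le\theta^2b. \tag{13}$$
Let $F_v$ be the union of $E_w$ over those $w\in U-v$ that have no arc into $v$. We estimate $h(E_v|F_v)$ in two ways.

For a lower estimate, apply the chain rule, exposing first the arcs $u\to v$ with $u\in U$. Enlarging the conditioning in each term gives
$$h(E_v|F_v)\ \ge\sum_{e=(u\to v),\ u\in U}h(e|F_{uv})\ +\ h(E_v|E_{U-v}).$$

For an upper estimate, consider an arc $e=(v\to u)$. If $u\in U$, then $e\in F_v$, because there is no cycle of length two. In all cases $T_u-e\subseteq F_v$, because there is also no triangle. So (2) gives
$$h(E_v|F_v)\ \le\sum_{e=(v\to u),\ u\notin U}h(e|T_u-e).$$

Taking expectations and summing over $v$, we find $(1-\theta)\mu+f'\le\theta b$. Since $\mu\ge f'/\theta$ by (11), this proves (13).

By (12) and (13), $(\kappa/\theta)'\ge b/\theta\ge f'/\theta^3$ on $(0,1]$. The function
$$y(\theta)=M-\int_\theta^1f'(\tau)\,\tau^{-3}\,d\tau$$
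therefore satisfies $\kappa/\theta\le y\le M$. Consequently $\theta^3y'=f'\le\kappa\le\theta y$. This says that $y\,e^{1/\theta}$ is nonincreasing, so $y\ge Me^{1-1/\theta}$. Finally,
$$h(E)=\int_0^1\theta^3y'\,d\theta=M-3\int_0^1\theta^2y\,d\theta\ \le\ M\int_0^1\theta e^{1-1/\theta}\,d\theta .$$
The last integral equals $\frac e2\int_1^\infty e^{-z}z^{-1}dz=0.2981\ldots<0.3$. This proves (6) and completes the proof of Theorem 1. ∎

## VI. Proof of Theorem 2 (Lower bound for real linear codes)

The theorem reduces to the following statement.

**Claim 1.** *Let $G$ be a loopless directed multigraph with no undirected cycle shorter than $g\ge2$. Let $C$ be a finite-dimensional real vector space, with a linear map $B_e$ defined on $C$ for each arc $e$. Suppose that $\bigcap_e\ker B_e=0$, and that for every vertex $v$,*
$$\bigcap_{e\in\mathrm{out}(v)}\ker B_e\ \subseteq\bigcap_{e\in\mathrm{in}(v)}\ker B_e. \tag{14}$$
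*Then $g\dim C\le\sum_e\operatorname{rank}B_e$.*

A directed $g$-cycle with all $B_e$ equal to the identity shows that the claim is sharp.

To deduce Theorem 2, let $C$ be the kernel in (4) and let $B_e$ be the projection onto the point $e$. Take positive rational weights $w_e=\ell_e/g$, with integers $\ell_e\ge1$ and $g\ge2$, such that every undirected cycle has weight at least $1$. Replace each arc $e$ by a directed path of $\ell_e$ arcs, all carrying $B_e$. The new graph satisfies the hypotheses of Claim 1, so $\dim C\le d\sum_ew_e$.

By linear programming duality, the infimum of $\sum_ew_e$ is $\nu^*_{\rm u}$. Hence $R\ge M-\nu^*_{\rm u}$. For (7), give weight $1$ to the $\Delta_g$ deleted arcs and weight $1/g$ to all others.

We prove Claim 1 in three steps.

### A. A Change of Basis

Assume $C\ne0$. Let $\rho>0$ be the minimum of $\sum_e\dim B_e(C')/\dim C'$ over nonzero subspaces $C'\subseteq C$. It suffices to show that $\rho\ge g$.

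The hypotheses pass to subspaces. So we replace $C$ by a minimizer of least dimension, identify it with $\mathbb R^k$, and discard the arcs on which $B_e$ now vanishes. Write each $B_e$ as a matrix of full row rank, and put $n=\sum_e\operatorname{rank}B_e=\rho k$. By the choice of $C$,
$$\sum_e\dim B_e(C')>\rho\dim C'\qquad\text{whenever } 0\ne C'\subsetneq\mathbb R^k. \tag{15}$$

The following argument is standard [13], and we include it for completeness. We show that
$$\Psi(Q)=\sum_e\log\det(B_eQB_e^{T})$$
attains its minimum over positive definite matrices $Q$ with $\det Q=1$.

Consider a sequence of such matrices that leaves every compact set. Write its terms as $O\,\mathrm{diag}(e^{\xi_1},\dots,e^{\xi_k})\,O^T$, with $O$ orthogonal, $\xi_1\ge\dots\ge\xi_k$ and $\sum_i\xi_i=0$. Then $\xi_1-\xi_k\to\infty$. Pass to a subsequence along which $O\to O_\infty$, and let $C_i$ be the span of the first $i$ columns of $O_\infty$.

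Choosing columns of $B_eO_\infty$ greedily from the left gives a nonzero maximal minor. Its column set $J_e$ satisfies $|J_e\cap\{1,\dots,i\}|=\dim B_e(C_i)$. By the Cauchy–Binet formula and summation by parts,
$$\Psi\ \ge\ \sum_e\sum_{i\in J_e}\xi_i-O(1)=\sum_{i<k}(\xi_i-\xi_{i+1})\Big(\sum_e\dim B_e(C_i)-\rho i\Big)-O(1).$$
This tends to infinity by (15), so a minimizer $Q$ exists.

At the minimizer, $\sum_eB_e^T(B_eQB_e^T)^{-1}B_e$ is a multiple of $Q^{-1}$. Let $V_e$ be the range of $Q^{1/2}B_e^T$, and let $\Pi_e$ be the orthogonal projection onto $V_e$. Multiplying by $Q^{1/2}$ on both sides and comparing traces gives
$$\sum_e\Pi_e=\rho I. \tag{16}$$
By (14), the space $W_v=\sum_{e\in E_v}V_e$ is spanned by the $V_e$ with $e\in\mathrm{out}(v)$. Hence
$$\sum_v\dim W_v\le\sum_e\dim V_e=n. \tag{17}$$
The directions of the arcs play no further role.

### B. A Message Passing Recursion

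For a positive semidefinite $A$ and a subspace $V$, the Schur complement, or shorted operator [17], is the symmetric operator $\mathcal S_V(A)$ defined by
$$x^T\mathcal S_V(A)\,x=\min_{z\perp V}\,(x+z)^TA(x+z).$$
Its range lies in $V$. We use three standard properties.

1. $0\preceq\mathcal S_V(A)\preceq A$, and $\mathcal S_V$ is monotone.
2. $\mathcal S_V(A+A')=\mathcal S_V(A)+A'$ if $A'\succeq0$ has range in $V$.
3. If $V\subseteq\operatorname{range}A$, then $\mathcal S_V(A)$ is invertible on $V$. Its inverse is the compression to $V$ of the pseudoinverse $A^+$.

For an arc $e$ at a vertex $v$, write $e(v)$ for its other end. Define
$$Z^0_{v,e}=0,\qquad Z^j_{v,e}=\mathcal S_{V_e}\Big(\sum_{e'\in E_v-e}\big(\Pi_{e'}+Z^{j-1}_{e'(v),e'}\big)\Big)\quad(j\ge1).$$
These are the precision messages of Gaussian belief propagation. Property 1 and induction give $Z^j_{v,e}\succeq Z^{j-1}_{v,e}$.

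Below, $\sum_{v,e}$ runs over all incident pairs, so that each arc appears twice, and $u$ stands for $e(v)$.

**Claim 2.** *For every $r\ge0$, $\ \sum_{v,e}\operatorname{tr}Z^r_{v,e}\ge2rn$.*

*Proof.* For $j\ge1$, let $\Gamma^j_v=\sum_{e\in E_v}(\Pi_e+Z^{j-1}_{u,e})$. Its range is $W_v$. Regard the operators indexed by $e$ as operators on $V_e$. By property 2,
$$\Sigma^j_{v,e}:=\mathcal S_{V_e}(\Gamma^j_v)=I+Z^{j-1}_{u,e}+Z^j_{v,e}.$$
By property 3,
$$\dim W_v=\operatorname{tr}\big[(\Gamma^j_v)^+\Gamma^j_v\big]=\sum_{e\in E_v}\operatorname{tr}\big[(\Sigma^j_{v,e})^{-1}(I+Z^{j-1}_{u,e})\big].$$
Sum this over $v$, double it, and subtract $\sum_{v,e}\operatorname{tr}[(\Sigma^j_{v,e})^{-1}\Sigma^j_{v,e}]=2n$. By (17),
$$\sum_{v,e}\operatorname{tr}\big[(\Sigma^j_{v,e})^{-1}(I+Z^{j-1}_{u,e}-Z^j_{v,e})\big]\le0. \tag{18}$$

Introduce the deficits $D^j_{v,e}=jI-Z^j_{v,e}$. Fix a pair $(v,e)$, and write $D=D^j_{v,e}$, $\ \bar D=D^{j-1}_{u,e}$ and $\Sigma=\Sigma^j_{v,e}$. The corresponding term of (18) is $\operatorname{tr}[\Sigma^{-1}(D-\bar D)]$. Since $2jI=\Sigma+D+\bar D$,
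$$2j\operatorname{tr}\big[\Sigma^{-1}(D-\bar D)\big]=\operatorname{tr}(D-\bar D)+\operatorname{tr}\big[\Sigma^{-1}(D^2-\bar D^2)\big]. \tag{19}$$
The commutator $\bar DD-D\bar D$ contributes nothing here, because it is antisymmetric and $\Sigma^{-1}$ is symmetric.

Put $\alpha_0=\beta_0=0$, and for $j\ge1$,
$$\alpha_j=\sum_{v,e}\operatorname{tr}D^j_{v,e},\qquad \beta_j=\sum_{v,e}\operatorname{tr}\big[(\Sigma^j_{v,e})^{-1}(D^j_{v,e})^2\big]\ge0 .$$
Then (18) and (19) give
$$\alpha_j+\beta_j\ \le\ \alpha_{j-1}+\sum_{v,e}\operatorname{tr}\big[(\Sigma^j_{v,e})^{-1}(D^{j-1}_{u,e})^2\big].$$
For $j=1$ the last sum is zero. For $j\ge2$, the monotonicity of the messages gives
$$\Sigma^j_{v,e}\ \succeq\ I+Z^{j-1}_{u,e}+Z^{j-2}_{v,e}=\Sigma^{j-1}_{u,e},$$
so the last sum is at most $\beta_{j-1}$.

Thus $\alpha_j+\beta_j$ is nonincreasing in $j$, and so $\alpha_r\le0$. This is the claim. ∎

### C. Using the Absence of Short Cycles

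By property 1 and induction, $Z^j_{v,e}$ is at most the sum of $\Pi_{e'}$ over the last arcs $e'$ of certain walks, counted with multiplicity. These are the undirected non-backtracking walks of length $1,\dots,j$ that start at $v$ with an arc other than $e$.

Let $r_1=\lfloor(g-1)/2\rfloor$ and $r_2=\lceil(g-1)/2\rceil$. Apply this estimate to $\Pi_e+Z^{r_1}_{u,e}+Z^{r_2}_{v,e}$. The arcs that occur are those reached by walking a distance of at most $g/2$ without backtracking, starting from $v$ if $g$ is even and from the midpoint of $e$ if $g$ is odd. If an arc occurred twice, the two routes to it would contain a cycle shorter than $g$. So each arc occurs at most once, and (16) gives
$$\Pi_e+Z^{r_1}_{u,e}+Z^{r_2}_{v,e}\preceq\rho I .$$

Take the trace on $V_e$, sum over all incident pairs, and apply Claim 2:
$$2n+2r_1n+2r_2n\le2\rho n .$$
Since $r_1+r_2=g-1$, we get $\rho\ge g$. This proves Claim 1 and Theorem 2. ∎

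**Remark 3 (Finite Fields).** Fix a shuffle, $d$ and a code length. The existence of a linear code is then a first-order statement about the field, and it is preserved under field extension. If it holds in infinitely many characteristics, it holds over $\mathbb C$. Theorem 2 therefore also applies to linear codes over every finite field whose characteristic is large enough in terms of $N$ and $d$.

## VII. Proof of Theorems 3 and 4

Throughout this section, $\lambda=N/K^2$.

### A. Achievability (Random Shuffle)

We first replace the shuffle matrix by one with independent entries.

**Claim 3.** *A random shuffle matrix $S$ can be coupled with a matrix $S'$ of independent Poisson$(\lambda)$ entries so that $\mathbb E\sum_{i,j}|S_{i,j}-S'_{i,j}|\le2N/\sqrt s$.*

*Proof.* Send each point to an independent uniform worker.

To obtain $S$, remove from each overfull worker a uniformly random set of surplus points. Assign these points to the vacant places by a uniformly random bijection. The procedure is invariant under relabelling the points, so the resulting partition is uniform. In expectation, at most $K\sqrt s/2$ points are reassigned, and each of them changes the matrix by $2$ in $\ell_1$ norm.

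To obtain $S'$, truncate or extend each worker's original list of $s$ independent destinations to an independent Poisson$(s)$ length. The expected change is at most $K\sqrt s$. ∎

Adding or removing an arc changes each of $M,P,L,\nu$ by at most one. When $s\to\infty$, we may therefore compute these quantities from $S'$, with expected error $o(N)$.

To pack cycles, we use the following form of the Frankl–Rödl–Pippenger theorem.

**Fact (Kahn [18]).** *For every $g$ and $\varepsilon>0$ there is an $\eta>0$ with the following property. Suppose that the edges of a $g$-uniform hypergraph have nonnegative weights, with total at most $1$ at each vertex and at most $\eta$ at each pair of distinct vertices. Then the hypergraph has a matching of size at least $1-\varepsilon$ times the total weight.*

Let $\vec G(K,q)$ be the random graph in which each pair $\{i,j\}$ independently receives the arc $i\to j$, the arc $j\to i$, or neither, with probabilities $q$, $q$ and $1-2q$.

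**Claim 4.** *Fix $g\ge3$. If $K^{g-2}q^{g-1}\to\infty$, then the largest number of arc-disjoint directed $g$-cycles in $\vec G(K,q)$ has expectation at least $(1-o(1))K^2q/g$.*

*Proof.* In this proof, "cycle" means directed $g$-cycle. Let
$$\Lambda=(K-2)(K-3)\cdots(K-g+1)\,q^{g-1}.$$
Both $\Lambda$ and $Kq$ tend to infinity. Fix $\varepsilon>0$ and take $\eta$ from the Fact. Call a cycle *good* if each of its arcs lies in at most $(1+\varepsilon)\Lambda$ cycles, and every two of its arcs lie together in at most $\eta\Lambda$ cycles.

Condition on the presence of a given cycle $\gamma$. For $e\in\gamma$, let $Y_e$ count the cycles through $e$ that contain no other vertex of $\gamma$. Then $\mathbb EY_e\le\Lambda$.

Two potential cycles of this kind that share only the arc $e$ are independent or mutually exclusive. Two distinct ones that share $j\ge1$ further arcs share at least $j$ further vertices. Such pairs contribute $O(\Lambda^2(Kq)^{-j})$ to the second moment. Hence
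$$\operatorname{Var}Y_e\le\Lambda+O\big(\Lambda^2/(Kq)\big)=o(\Lambda^2).$$

Let $Y^*$ count the cycles other than $\gamma$ that share with $\gamma$ at least one arc and at least three vertices. Those sharing exactly one arc contribute $O(\Lambda/K)$ to $\mathbb EY^*$. Those sharing $j\ge2$ arcs share at least $j+1$ vertices, and contribute $O(\Lambda(Kq)^{1-j})$. So $\mathbb EY^*=o(\Lambda)$.

An arc $e\in\gamma$ lies in at most $1+Y_e+Y^*$ cycles, and two arcs of $\gamma$ lie together in at most $1+Y^*$. By the inequalities of Chebyshev and Markov, $\gamma$ is good with conditional probability $1-o(1)$.

The expected number of cycles is $K(K-1)q\Lambda/g$. Form the hypergraph whose vertices are the arcs and whose edges are the good cycles, and give each edge the weight $1/((1+\varepsilon)\Lambda)$. The Fact gives a matching of expected size at least $(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}K^2q/g$. Now let $\varepsilon\to0$. ∎

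Let $Y,Y'$ be independent Poisson$(\lambda)$ variables, and put $q_m=\Pr(Y-Y'\ge m)$. The leftovers of $S'$ split into the layers
$$G_m=\{i\to j:\ S'_{i,j}-S'_{j,i}\ge m\},\qquad m=1,2,\dots$$
The layer $G_m$ is distributed as $\vec G(K,q_m)$. If $\lambda\to0$, then $q_1\sim\lambda$.

*The range of Theorem 3.* Let $N\gg K^{3/2}$, so that $s\to\infty$. We use all $P$ cycles of length two and pack triangles into the leftovers. We claim that
$$\mathbb E\,\nu\ \ge\ \mathbb E(P+L/3)-o(N). \tag{20}$$
We work with $S'$. By passing to subsequences, it suffices to treat three cases.

- If $\lambda\to\infty$, then $\mathbb EL\le\binom K2\sqrt{2\lambda}=o(N)$, and no triangles are needed.
- If $\lambda$ has a finite positive limit, apply Claim 4 with $g=3$ to $G_1,\dots,G_{m_0}$ for a fixed $m_0$. The remaining layers have at most $K^2\,\mathbb E(Y-m_0)^+$ arcs in expectation. This is an arbitrarily small fraction of $N$ when $m_0$ is large.
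- If $\lambda\to0$, then $Kq_1^2\sim N^2/K^3\to\infty$. Claim 4 gives $(1-o(1))N/3$ triangles in $G_1$ in expectation, while $\mathbb EL\le N$.

This proves (20). By (1), both optimal overheads have expectation at most $\mathbb E(P+2L/3)+o(N)$.

*The range of Theorem 4.* Let $K^{g/(g-1)}\ll N\ll K^{(g-1)/(g-2)}$. Then $s\to\infty$, $\lambda\to0$ and $K^{g-2}q_1^{g-1}\sim N^{g-1}/K^g\to\infty$. Claim 4, applied to $G_1$, and (1) give
$$\mathbb ER^*,\ \mathbb ER^*_{\rm lin}\ \le\ \Big(1-\frac1g+o(1)\Big)N. \tag{21}$$

### B. Converse (Matching lower bounds)

Let $N\gg K^{3/2}$. By (5), the difference $R^*-(P+2L/3)$ is nonnegative, and we have just shown that its expectation is $o(N)$. Therefore
$$R^*\simeq P+\frac{2L}3=\frac M2+\frac L6 ,$$
and the same holds for $R^*_{\rm lin}$.

For $S'$, both $M$ and $L$ are sums of independent terms, and each has variance at most $N$. Their means are
$$\mathbb EM=\frac{K-1}KN,\qquad \mathbb EL=\binom K2\,\mathbb E|Y-Y'| .$$
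The probabilities $p_m=\Pr(Y-Y'=m)=e^{-2\lambda}I_m(2\lambda)$ satisfy $mp_m=\lambda(p_{m-1}-p_{m+1})$. Summing over $m\ge1$ gives
$$\mathbb E|Y-Y'|=2\lambda(p_0+p_1)=2\lambda\,\omega(\lambda).$$
Hence $\mathbb EL=\frac{K-1}KN\omega(\lambda)$, which proves (8).

For the remaining statements, we count the undirected cycles of length $\ell\le N/2$ in the shuffle graph itself. There are at most $K^\ell$ choices of workers, $2^\ell$ choices of directions, and $s^\ell$ choices of points at the tails. The chosen points all reach the prescribed workers with probability at most $(s/(N-\ell))^\ell\le(2/K)^\ell$. So the expected number of such cycles is at most $(4s)^\ell$.

Deleting one arc from each short cycle gives $\mathbb E\Delta_g=O(s^{g-1})$ for fixed $g\ge3$. This is $o(N)$ when $s^{g-2}\ll K$. Also $\mathbb E(N-M)=N/K$. Therefore
$$M-\Delta_g\simeq N\qquad\text{whenever }N\ll K^{(g-1)/(g-2)}. \tag{22}$$

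The case $g=4$ of (22), together with (6), proves the second part of Theorem 3.

In the range of Theorem 4, the difference $R^*_{\rm lin}-(1-1/g)(M-\Delta_g)$ is nonnegative by (7). Its expectation is $o(N)$ by (21) and (22). Hence $R^*_{\rm lin}\simeq(1-1/g)N$.

Finally, if $N=K^{1+o(1)}$, then (22) holds for every fixed $g$. Since $R^*_{\rm lin}\le N$, the bound (7) gives $R^*_{\rm lin}\simeq N$. ∎

## VIII. Proof of Theorem 5 (Limit of Shannon-type bounds)

Fix $0<c<2/9$. Let $\chi(U)$ be the number of arcs from a set $U$ of workers to its complement. This is a hypergeometric variable with mean $N\frac{|U|}K\big(1-\frac{|U|}K\big)$. By Hoeffding's inequality and a union bound over $2^K=e^{o(N)}$ sets, almost every shuffle satisfies
$$\chi(U)\ge cN\qquad\text{whenever }K/3<|U|\le2K/3. \tag{23}$$
Almost every shuffle also has $N-M\le N/3$. Fix a shuffle with both properties. For $B\subseteq E$, define
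$$r(B,U)=\chi(U)+|B\setminus E_U|,\qquad h(B)=\min\Big\{cN,\ \min_{|U|\le K/3}r(B,U)\Big\}.$$
By (23),
$$h(B)\le r(B,U)\qquad\text{for all }|U|\le2K/3. \tag{24}$$
Clearly $h(\emptyset)=0$, and adding an arc to $B$ increases $h$ by an amount in $[0,1]$. We check three further properties.

*Submodularity.* Let $z$ and $b$ be the indicator vectors of $U$ and $B$. An arc $e=(u\to v)$ contributes $(1-z_v)(z_u+b_e(1-z_u))$ to $r$. All mixed second derivatives of this expression are nonpositive on the unit cube. So $r$ is jointly submodular in $(B,U)$.

If $h(B_1),h(B_2)<cN$, apply this to the two minimizing sets and use (24) for their union. If one of the two values equals $cN$, the submodular inequality follows from monotonicity.

*Decodability.* For every $U$, we have $r(E_v,U\cup\{v\})\le r(\mathrm{out}(v),U)$. For $K\ge3$, (24) then gives $h(E_v)=h(\mathrm{out}(v))$.

*Total value.* The number $r(E,U)$ counts the arcs whose head is outside $U$. For $|U|\le K/3$, it is at least $2N/3-(N-M)\ge cN$. Hence $h(E)=cN$.

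Now assign formal entropies, in units of $d$, by
$$H(x_B)=|B|,\qquad H(x_B,X)=M-cN+h(B),$$
and adjoin the points that do not move as independent variables. This assignment is monotone and submodular, because $h$ is submodular with increments in $[0,1]$. It makes the points independent, makes $X$ a function of them, and satisfies every decoding constraint. Its overhead is $M-cN\le(1-c)N$. Taking $c$ close to $2/9$ proves the theorem. ∎

## IX. Conclusion

We determined the optimal overhead of a random shuffle, over all codes, for $N\gg K^{3/2}$. In this range it is asymptotically optimal to pair points wherever possible and to deliver the leftovers in triangles. For real linear codes, the optimal overhead of sparser shuffles passes through all the values $(1-1/g)N$, and cyclic codes attain each of them.

Two questions remain open. The first is the optimal overhead of arbitrary finite-alphabet codes for $N\ll K^{3/2}$, where we have only the lower bound $0.7N$. By Theorem 5, extending the steps $g\ge5$ to these codes would require more than Shannon-type inequalities. The second is the exact overhead inside the transition windows $N=\Theta(K^{g/(g-1)})$ for $g\ge3$.
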